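\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|_1}
\newcommand{\glin}{\gamma_{lin}}
\newcommand{\EXP}{\textsf{EXPTIME}}
\newcommand{\pf}{\noindent{\sc Proof.} }

\begin{document}

\title{Recognizing Minimal Upper Bounds of Perturbed Affine Sets is EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Recognizing Minimal Upper Bounds is EXPTIME-Complete}
\institute{}
\maketitle

\begin{abstract}
The zonotopic abstract domain of Goubault and Putot lacks least upper bounds, so its join aims at minimal ones. We prove that deciding whether a given upper bound is minimal is \EXP-complete, for exact rational coefficients and an unbounded number of variables. So is deciding whether some upper bound satisfies given bounds on variables and on their differences. Both problems have instances of size polynomial in $d$ where a better upper bound, respectively one satisfying the bounds, exists but needs at least $2^d$ noise symbols. All these results hold for operands without perturbation symbols.
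\end{abstract}

\section{Introduction}

We study in this paper how good a join can be in the domain of perturbed affine sets, defined by Goubault and Putot in \cite{GP09}. An abstract value there is a zonotope parametrized by noise symbols, and the order keeps track of the relations between the inputs and the current values of a program. Two values generally have no least upper bound, and the natural target for a join is a minimal upper bound, or \emph{mub}.

Two operators of linear cost are given in \cite{GP09}. A midpoint formula yields a mub when the operands have the same perturbation zonotope, but it may enlarge the ranges of the variables. The operator $\nabla$ always yields optimal ranges, but its result need not be minimal; on an example, it is tightened by hand into a mub. How best to compute upper bounds is left open. Two improvements come to mind: to test an upper bound for minimality and tighten it when the test fails, and to extend the precision of $\nabla$ from variables to differences of variables whenever the domain permits. We show that neither can be done efficiently in general:
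\begin{itemize}
\item It is \EXP-complete to decide whether $Z$ is a mub of $X$ and $Y$, even knowing that $X,Y\le Z\le X\nabla Y$. There are such triples of size polynomial in $d$ where $Z$ is not a mub, yet every upper bound strictly below $Z$ has at least $2^d$ noise symbols (Theorem~\ref{thm:mub}).
\item It is \EXP-complete to decide whether some upper bound of $X$ and $Y$ satisfies given assertions $\pm x_i\le c$ and $x_i-x_j\le c$, even when they all hold on both operands. The upper bound may again need $2^d$ noise symbols (Theorem~\ref{thm:assert}).
\end{itemize}
The number of variables is part of the input, coefficients are rationals written in binary, and comparisons are exact. The operands are plain affine functions of inputs, as produced by the two branches of one conditional. By the time hierarchy theorem, there is an $a>0$ such that neither problem can be solved in time $O(2^{N^a})$ on inputs of length $N$. No complexity assumption is needed for this.

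\paragraph{Related work}
Mubs for a single variable are described in \cite{GP08}. For the global order, Ghorbal, Goubault and Putot note that they are difficult to characterize, and use an over-approximation \cite{GGP10}. A join that preserves affine input/output relations is given in \cite{GLP12}.

The closest lower bounds concern the inclusion of zonotopes. It is \textsf{coNP}-complete \cite{KA21}, and its complement is \textsf{W[1]}-hard with respect to the dimension \cite{FGHS}; see \cite{ERRS} for its approximation. As $Y$ is a mub of $X$ and $Y$ exactly when $X\le Y$, recognizing mubs is \textsf{coNP}-hard. We know of no stronger earlier bound. In convex geometry, the zonotope generated by all sign vectors appears in Schneider's study of zonoids lying between two cross-polytopes \cite{Sch01}.

We borrow several ideas. The zonotope that we attach to a measure is its lift zonoid \cite{KM98}. The encoding of Horn rules by linear inequalities comes from \cite{DLR79}, the encoding of linear programs by marginals of an array is in the spirit of \cite{DO06}, and the effect of succinct descriptions on complexity is classical \cite{PY86}. Our contribution is the geometry that lets three explicitly given zonotopes express a linear program of exponential size.

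\paragraph{Contents}
Section~\ref{sec:join} recalls the domain and shows the main mechanism on a small program. Section~\ref{sec:prop} relates the order to inclusion, and gives exponential-time algorithms for both problems. We prove the lower bound for minimality in Section~\ref{sec:mub}, starting with its intuition in Section~\ref{sec:rat}. Assertions are treated in Section~\ref{sec:assert}.

\section{Joining perturbed affine sets}\label{sec:join}

\paragraph{Perturbed affine sets}
A perturbed affine set over $p$ variables is a pair $X=(C^X,P^X)$ of real matrices with $p$ columns. The rows $c_0,\dots,c_n$ of $C^X$ hold the constant terms and the coefficients of the \emph{central} symbols $\varepsilon_i$. The rows $p_1,\dots,p_m$ of $P^X$ hold those of the \emph{perturbation} symbols $\eta_j$. The concretisation is
\[\gamma(X)=\Big\{c_0+\sum_i\varepsilon_ic_i+\sum_j\eta_jp_j \;\Big|\; \varepsilon_i,\eta_j\in[-1,1]\Big\}.\]
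For a matrix $P$, we write $\glin(P)$ for the sum of the segments $[-g,g]$ over its rows $g$; its support function is $\norm{Pu}$. The order of \cite{GP09} is
\begin{equation}\label{eq:order}
X\le Z \iff \forall u\in\R^p,\quad \norm{(C^Z-C^X)u}+\norm{P^Xu}\le\norm{P^Zu},
\end{equation}
missing rows being zero. It implies $\gamma(X)\subseteq\gamma(Z)$. Two values are identified when they have the same $C$ and the same $\glin(P)$.

We call $X$ \emph{unperturbed} if $P^X=0$. An upper bound $Z$ of $X$ and $Y$ is a mub if no upper bound, with any number of symbols, is strictly below it. It has \emph{optimal ranges} if $\gamma(Z)$ and $\gamma(X)\cup\gamma(Y)$ have the same bounding box. When $X$ and $Y$ are unperturbed and share no symbol, $X\nabla Y$ is this box, written with perturbation symbols only.

\paragraph{Introductory example}
Consider the program
\begin{verbatim}
    x = 1;
    if (*) { y = [0,1]; z = 0; t = 0; }
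    else   { y = [0,1]; z = 1; t = y; }
\end{verbatim}
and first ignore \texttt{t}. The branches give two segments, whose ends are the four points $(1,\alpha)$ with $\alpha\in\{0,1\}^2$. These are vertices of the zonotope $\sum_\alpha[0,(1,\alpha)]$, which is thus an upper bound. It is not minimal, since it contains the square $\{1\}\times[0,1]^2$.

With \texttt{t}, the four points become $(1,\alpha,\alpha_1\alpha_2)$. They form a basis, in which the corresponding upper bound is the cube $[0,1]^4$. A generator of a smaller upper bound must, up to sign, point into the cube at each basis vector. If its first two coordinates were nonzero, they would have opposite signs because of the first basis vector, and equal signs because of the third. Hence all generators are parallel to the axes, and the cube is minimal.

The non-affine values of \texttt{t} have thus blocked an improvement. We shall build upper bounds for which this obstruction can be lifted, but only by solving a very large linear program.

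\section{Zonotopes and upper bounds: notations and properties}\label{sec:prop}

We write zonotopes as $K=z+\sum_l[0,g_l]$, with nonzero \emph{generators} $g_l$. Any generator can be reversed by moving $z$. The face on which a linear form $u$ is maximal is
\begin{equation}\label{eq:face}
K^u=z+\sum_{u(g_l)>0}g_l+\sum_{u(g_l)=0}[0,g_l],
\end{equation}
and we say that $u$ \emph{exposes} it. A vertex has a unique expression $z+\sum_l\chi_lg_l$ with $\chi_l\in[0,1]$, and then all $\chi_l$ are $0$ or $1$. Two vertices are \emph{opposite} if they are symmetric about the centre. We freely use cancellation: $K+D\subseteq K'+D$ implies $K\subseteq K'$.

\begin{lemma}\label{lem:summand}
Let $h_1,\dots,h_q$ be pairwise non-parallel vectors. If for each $j$ the zonotope $K$ has an edge containing a translate of $[0,h_j]$, then $K=\sum_j[0,h_j]+D$, where $D$ is a zonotope with no more generators than $K$.
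\end{lemma}
\pf By (\ref{eq:face}), this edge is a translate of the sum of all generating segments parallel to $h_j$. Merge these segments and shorten the result by $h_j$. \qed

\medskip
For a zonotope $K$, let $K^\sharp$ be the perturbed affine set with concretisation $K$ that uses no central symbol.

\begin{lemma}\label{lem:order}
(a) $X\le K^\sharp$ if and only if $\gamma(X)\subseteq K$.

(b) Let $X$ and $Y$ be unperturbed and share no symbol, and let each of $\gamma(X)$ and $\gamma(Y)$ contain a vertex of $K$. If $X,Y\le Z'\le K^\sharp$, then $Z'$ uses no central symbol.
\end{lemma}
\pf Write $K^\sharp=(C,P)$. Only the constant row of $C$ can be nonzero, so the inequality in (\ref{eq:order}) compares the support functions of $\gamma(X)$ and $K$ at $u$ and $-u$. This gives (a).

For (b), let $Z'=(C',P')$. Adding the inequalities for $X\le Z'$ and $Z'\le K^\sharp$ gives
\[\norm{(C'-C^X)u}+\norm{(C-C')u}\le\norm{Pu}.\]
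If $u$ exposes a vertex of $K$ that lies in $\gamma(X)$, then $\norm{Pu}\le\norm{(C-C^X)u}$. The triangle inequality is then tight in every row. In a row where $C$ and $C^X$ both vanish, $C'u$ is therefore zero. Such $u$ form a nonempty open set, so this row of $C'$ is zero. The same holds for $Y$, and each non-constant row vanishes in $C^X$ or in $C^Y$. \qed

\medskip
Although the number of symbols of an upper bound is not bounded in advance, both of our problems are decidable.

\begin{lemma}\label{lem:member}
For rational data, one can decide in exponential time whether $Z$ is a mub of $X$ and $Y$, and whether the concretisation of some upper bound of $X$ and $Y$ satisfies a given list of non-strict linear inequalities.
\end{lemma}
\pf Let $U$ be a finite set of rational forms that contains the coordinate forms. Their kernels cut $\R^p$ into pointed cones. Let $\mathcal G$ contain one rational vector on each extreme ray of these cones, so that $|\mathcal G|\le2|U|^{p-1}$.

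Let $Z'=(C',P')$. Each row of $P'$ is a sum of nonnegative multiples of vectors of $\mathcal G$ from a single cone. Replacing the row by these terms preserves $\norm{P'u}$ for $u\in U$, and does not decrease it for any $u$. So upper bounds remain upper bounds. As long as the other conditions on $P'$ involve only $u\in U$, we may take its rows to be $\lambda_gg$, for $g\in\mathcal G$ and unknowns $\lambda_g\ge0$. Rows of $C'$ for symbols absent from the input can be set to zero.

Now $X\le Z'$ says that, for all sign vectors $\sigma,\sigma'$, the point ${}^t(C'-C^X)\sigma+{}^tP^X\sigma'$ equals $\sum_gt_gg$ for some $|t_g|\le\lambda_g$. These are linear constraints, and the same goes for $Y$.

For the second problem, we put the forms of the inequalities in $U$. By Lemma~\ref{lem:order}(a), we may assume that $Z'$ uses no central symbol. The inequalities are then linear in its centre and in $\lambda$.

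For the first problem, we check $X,Y\le Z$ as in \cite[Section 4.3]{GP09}. We put in $U$ the forms of a description of $\glin(P^Z)$ by inequalities, and a form exposing each of its vertices. By Cramer's rule, it is enough to take all integer forms with entries of some polynomial length. The relation $Z'\le Z$ means $\glin(C^Z-C')+\glin(P')\subseteq\glin(P^Z)$, so it need only be checked on $U$. When it holds, $Z'\neq Z$ exactly if $\glin(P')$ misses a vertex of $\glin(P^Z)$, that is, if $\sum_{u\in U}\norm{P'u}<\sum_{u\in U}\norm{P^Zu}$. We minimize the left-hand side.

In both cases we solve a linear program of exponential size. \qed

\section{The complexity of minimality}\label{sec:mub}

\subsection{Rationale}\label{sec:rat}

A measure $\mu$ on $\{\pm1\}^d$ has $2^d$ parameters, and is stored in dimension $d+1$ by the zonotope
\[D_\mu=\sum_b[0,\mu(b)(1,b)].\]
The mass of a subcube can be read on one of its vertices. Prescribing such masses is \EXP-hard (Section~\ref{sec:demands}), and so is prescribing vertices of an unknown zonotope (Section~\ref{sec:frames}).

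The difficulty is that an upper bound stops being minimal as soon as it can be shrunk in any way at all. We must exclude every improvement that does not contain a solution. In Sections~\ref{sec:tables} and~\ref{sec:switch}, we add a zonotope $W$ to a large version $H$ of the introductory example. The vertices that have to be kept force any improvement to remove one common fraction of all the generators of $H+W$, and to replace the part of $W$ so removed by a solution. Section~\ref{sec:two} expresses these exponentially many vertices with two operands.

\subsection{Demands on subcubes}\label{sec:demands}

\begin{definition}
Let $d\ge4$. A \emph{demand} is a rational $c\in[0,1]$ with a map $\tau:\{0,1\}^d\to\{-1,0,1\}^d$, such that each coordinate of $\tau(s)$ depends on at most one bit of $s$, and the support $I$ of $\tau(s)$ is fixed, nonempty and of even size. We put
\[S(s)=\{b\in\{\pm1\}^d\mid b_j=\tau_j(s)\text{ for all }j\in I\}.\]
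A \emph{system} is a list of demands. A nonnegative measure $\mu$ on $\{\pm1\}^d$ is
\begin{itemize}
\item a \emph{weak solution} if its mass is at most $1$, and $\mu(S(s))\ge c$ for all demands and all $s$;
\item a \emph{strong solution} if it is a probability measure under which the $b_j$ have mean zero and are pairwise uncorrelated, and
$\sum_{b\in S(s)}\mu(b)(1,b)=c\,(1,\tau(s))$ for all demands and all $s$.
\end{itemize}
\end{definition}

\begin{example}\label{ex:uniform}
For even $d$, take the single demand $\tau_j(s)=2s_j-1$, $c=2^{-d}$. The uniform measure is a strong solution, and it is the only weak solution.
\end{example}

\begin{lemma}\label{lem:demands}
Let $L\in\EXP$. From a word, one can compute in polynomial time a system that has a strong solution if the word is not in $L$, and no weak solution if it is in $L$.
\end{lemma}
\pf \emph{Horn rules.} By \cite{CKS81}, $L$ is accepted by a one-tape alternating machine in polynomial space. We assume that configurations have at most two successors and that the head avoids the two end cells. We encode configurations cell by cell as bit strings of fixed length, storing the state in the cell under the head. Given a window of three cells, $z[\alpha]$ is the string $z$ with $\alpha$ written in this window.

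For each window, and each content $\beta$ with the head in its middle cell, we form rules $\mathcal A\Rightarrow\beta$. The set $\mathcal A$ is empty for an accepting state, and consists of the successor contents for a universal state. An existential state gives one rule for each successor. A rule derives $z[\beta]$ from the strings $z[\alpha]$, $\alpha\in\mathcal A$, for any $z$. The premises of a well-formed configuration are successors of it, so the word is in $L$ exactly when the initial configuration $z_0$ is derivable. Hence the word is outside $L$ exactly when some function $x$ from strings to $[0,1]$ satisfies $x(z_0)=0$ and
\begin{equation}\label{eq:horn}
1-x(z[\beta])+\sum_{\alpha\in\mathcal A}x(z[\alpha])\le|\mathcal A|\qquad\text{for all rules and all }z.
\end{equation}
Indeed, (\ref{eq:horn}) forces $x=1$ on derivable strings, and holds for their indicator function.

\emph{Equations.} We append two bits for each rule, and consider a function $\psi$ from the resulting cube $\{0,1\}^N$ to $[0,1]$. For a given rule, $\psi(z;ij)$ is its value when the bits of this rule are $ij$ and the other new bits are zero. We require $\psi(z_0;00)=0$ and, for all rules, all $z$ and all $\alpha\in\mathcal A$,
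\begin{gather*}
\psi(z[\beta];00)+\psi(z[\beta];10)=1,\\
\psi(z[\alpha];00)+\psi(z[\alpha];01)=1,\qquad \psi(z[\alpha];01)+\psi(z[\alpha];11)=1,\\
\sum_\zeta\big(\psi(z[\zeta];10)+\psi(z[\zeta];11)\big)=|\mathcal A|,
\end{gather*}
where $\zeta$ runs over all bit strings that fill the window. With $x=\psi(\cdot\,;00)$, the last sum is the left-hand side of (\ref{eq:horn}) plus at least two unknowns that occur in no other equation. As $|\mathcal A|\le2$, the equations are solvable exactly when the word is outside $L$.

Each equation reads $\psi(S)=c$, where $\psi(S)$ is the sum over a subcube $S$ and $0\le c\le|S|$. They fall into polynomially many groups, each given by $c$ and a pattern over $\{0,1,*,?\}$. Here $*$ marks a free coordinate of $S$, and the group is obtained by filling in the marks $?$ in all ways.

\emph{Lower bounds.} We now ask for $f\ge0$ on $\{0,1\}^{N+2}$, of total mass at most $2^{N+1}$, with
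\[f(a,0,\omega)+f(a,1,\omega)\ge1,\qquad f(S,1,0)\ge c,\qquad f(S,0,0)\ge|S|-c\]
for all $a\in\{0,1\}^N$, $\omega\in\{0,1\}$ and all equations $\psi(S)=c$. The total mass makes the first inequalities tight, so $\psi=f(\cdot,1,0)$ solves the equations. Conversely, given $\psi$, let $f(a,\sigma,\omega)$ be $\psi(a)$ if $\sigma\ne\omega$, and $1-\psi(a)$ otherwise. Then all the inequalities are tight, and every coordinate is unbiased under $f$. We divide $f$ and all bounds by $2^{N+1}$.

\emph{Symmetrization.} Let $d=2(N+2)$, and send $b\in\{\pm1\}^d$ to the string whose $i$th bit is $0$ exactly when $b_{2i-1}=b_{2i}$. Consider a pattern with bound $c$ and with $e\ge1$ positions other than $*$. The preimage of each of its subcubes is a disjoint union of $2^e$ subcubes. We list them by one demand, with constant $2^{-e}c$. At a position $i$ marked $*$, we put $\tau_{2i-1}=\tau_{2i}=0$. Elsewhere $\tau_{2i-1}=2s_{2i-1}-1$, and $\tau_{2i}$ is $\tau_{2i-1}$, $-\tau_{2i-1}$ or $2s_{2i}-1$, for the marks $0$, $1$ and $?$ respectively.

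The image of a weak solution is an admissible $f$. Conversely, take the $f$ built from $\psi$, and spread each of its values uniformly over its preimage. The resulting measure is invariant under negating any pair $(b_{2i-1},b_{2i})$. This gives all the identities of a strong solution, except that $b_{2i-1}b_{2i}$ has mean zero. That one holds because the $i$th coordinate is unbiased under $f$. \qed

\subsection{Prescribing vertices}\label{sec:frames}

Let $E=\R^{1+d}$, with coordinates $y_0,\dots,y_d$ and basis $e_0,\dots,e_d$.

\begin{definition}\label{def:frame}
A \emph{frame} is a zonotope $W\subseteq E$ with pairwise non-parallel generators, together with a list of \emph{families}. A family is an affine map $s\mapsto(w(s),v(s))$ from $\{0,1\}^d$ to $E\times E$, where each $w(s)$ is a vertex of $W$. Its values are called \emph{pairs}. The pairs must include
\begin{itemize}
\item[(i)] pairs $(w^+,v^+)$ and $(w^-,v^-)$, where $w^+$ and $w^-$ are opposite;
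\item[(ii)] for each generator $g$ of $W$, pairs $(w,v)$ and $(w+g,v)$, where $[w,w+g]$ is an edge of $W$.
\end{itemize}
A zonotope $D$ \emph{fits} the frame if $v\in D\subseteq W+v-w$ for every pair $(w,v)$.
\end{definition}

If $D$ fits, then every form that exposes $w$ in $W$ exposes $v$ in $D$. Conditions (i) and (ii) will give the rigidity needed in Section~\ref{sec:switch}.

\begin{lemma}\label{lem:frame}
From a system, one can compute a frame in polynomial time, with the following properties. If the system has a strong solution, then some zonotope fits. If a zonotope with $M$ generators fits, then the system has a weak solution supported on at most $M$ points.
\end{lemma}
\pf Let $\delta=1/(4d)$, $\rho=1/(8d^2)$ and $\Lambda=(d+1)!\,(96d^2)^{d+1}$. Let $\Theta$ consist of $\pm6$ and of the odd multiples of $\rho/2$ in $(-3,3)$. We take
\[W=\sum_{j=1}^d\sum_{\theta\in\Theta}[0,\Lambda(\theta e_0+e_j)].\]
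For $\xi\in\R^d$, the form $u_\xi=-y_0+\sum_j\xi_jy_j$ has value $\xi_j-\theta$ on $\theta e_0+e_j$. The hyperplanes $\xi_j=\theta$ cut $\R^d$ into open boxes, which we call cells. All $\xi$ in a cell expose the same vertex $w_\xi$. Suppose that the cell has a bounded side $(\theta,\theta')$, in coordinate $j$. Any form $u$ exposing $w_\xi$ satisfies $u_j+\theta u_0>0>u_j+\theta'u_0$, so $u_0<0$. It is thus a positive multiple of some $u_{\xi'}$ with $\xi'$ in the cell.

We list pairs $(w_\xi,v)$. For each, we also give the set $S_\xi=\{b\mid\langle\xi,b\rangle>1\}$.
\begin{enumerate}
\item $\xi=0$, with $S_\xi=\emptyset$ and $v=0$. This is $(w^-,v^-)$. We let $w^+$ be the opposite vertex, and add the pair $(w^+,e_0)$.
\item $\xi=\pm e_j/(1+\delta)$, with $S_\xi=\emptyset$ and $v=0$; and $\xi=\pm e_j/(1-\delta)$, with $S_\xi=\{b_j=\pm1\}$ and $v=\frac12(e_0\pm e_j)$.
\item For each demand, $\xi=\tau(s)/(|I|-1)$, with $S_\xi=S(s)$ and $v=c\,(1,\tau(s))$. Each condition $\xi_j>\theta$ depends on at most one bit of $s$, so $w_\xi$ is affine in $s$.
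\item For each $j$ and $\theta$, two cells adjacent across $\xi_j=\theta$. If $|\theta|>2$, their other coordinates lie in $(-\rho/2,\rho/2)$. Then $S_\xi=\{b_j=\operatorname{sgn}\theta\}$ on both, and $v=\frac12(e_0+\operatorname{sgn}(\theta)e_j)$. If $|\theta|<2$, one other coordinate $\xi_i$ lies in $(6,\infty)$ and the rest in $(-\rho/2,\rho/2)$. Then $S_\xi=\{b_i=1\}$ on both, and $v=\frac12(e_0+e_i)$.
\end{enumerate}
The pairs of items 1, 2 and 4 are constant families. Items 1 and 4 give (i) and (ii).

In items 1--3, the coordinates of $\xi$ lie in $(-2,2)$ and have odd denominators, so $\xi$ lies in a cell with all sides of length $\rho$. Moreover $|\langle\xi,b\rangle-1|\ge1/(4d+1)>d\rho$ for all $b$. So each $u_\xi(1,b)$ keeps a constant nonzero sign on the cell. This also holds in item 4, by the choice of the cells. All the listed cells have a bounded side.

Let $\mu$ be a strong solution. In every case $v=\sum_{b\in S_\xi}\mu(b)(1,b)$, so every form exposing $w=w_\xi$ exposes $v$ in $D_\mu$. By polarity, $D_\mu-v$ lies in the cone spanned by the vectors $\pm(\theta e_0+e_j)$, oriented away from $w$. A point of $D_\mu-v$ has entries in $[-1,1]$, and is a nonnegative combination of linearly independent such vectors. Multiplied by $16d^2$, these vectors have integer entries of absolute value at most $96d^2$. By Cramer's rule, the coefficients of the combination are at most $\Lambda$. Thus $D_\mu-v\subseteq W-w$. The pair $(w^+,e_0)$ follows from $(w^-,0)$ by central symmetry, so $D_\mu$ fits.

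Conversely, let $D$ fit. By item 1, $-y_0$ exposes $0$ and $y_0$ exposes $e_0$. So $D=\sum_l[0,\kappa_l(1,y^l)]$, with $\kappa_l>0$ and $\sum_l\kappa_l=1$. Let $\nu$ give mass $\kappa_l$ to $y^l\in\R^d$. By (\ref{eq:face}),
\[\nu\{y\mid\langle\xi,y\rangle>1\}=v_0\qquad\text{for each pair }(w_\xi,v).\]
Item 2 shows that $1-\delta<|y^l_j|\le1+\delta$ for all $j$ and $l$. Round each $y^l$ to its vector of signs. For $\xi$ as in item 3, this changes $\langle\xi,y^l\rangle$ by at most $2\delta$, whereas $|\langle\xi,b\rangle-1|\ge1/(|I|-1)>2\delta$ for all $b$. So the rounded measure gives mass $c$ to $S(s)$. \qed

\subsection{Tables}\label{sec:tables}

We now generalize the introductory example. Let $k\ge1$ and $F=(\R^{k+2})^d$, where the $i$th block has coordinates $x_{i0},\dots,x_{i,k+1}$. For $\alpha\in\{0,1\}^{k+1}$, let $a_{i\alpha}\in F$ be $(1,\alpha)$ in block $i$ and zero elsewhere. These vectors span the extreme rays of the cone $\{0\le x_{ij}\le x_{i0}\}$. For a \emph{selector} $r\in\{0,1\}^k$ and $s\in\{0,1\}^d$, put
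\[a(r,s)=\sum_ia_{i,(r,s_i)}.\]
This map is affine, so the convex hull $A$ of its values is a zonotope.

\begin{definition}
\emph{Tables} with values in a vector space $E'$ are maps $T_1,\dots,T_d:\{0,1\}^{k+1}\to E'$. They define
\[T(r,s)=\sum_iT_i(r,s_i),\qquad h_{i\alpha}=(a_{i\alpha},T_i(\alpha)),\qquad H=\sum_{i,\alpha}[0,h_{i\alpha}]\subseteq F\times E'.\]
\end{definition}

Any $2^k$ affine functions of $s$ can be written as the functions $T(r,\cdot)$. In our constructions $2^k$ is polynomial in the input size, and hence so is the size of $H$. We identify $E'$ with $\{0\}\times E'$. The \emph{fibre} of a set over $x\in F$ consists of the $y\in E'$ such that $(x,y)$ is in the set.

\begin{lemma}\label{lem:tables}
Let $D\subseteq E'$ be a zonotope. The points of $H+D$ over $a(r,s)$ form a face, with fibre $T(r,s)+D$. If $\beta$ differs from $(r,s_i)$ in one bit and $\kappa>0$, the fibre over $a(r,s)+\kappa a_{i\beta}$ is empty or equal to $T(r,s)+\kappa T_i(\beta)+D$.
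\end{lemma}
\pf Each block of these points lies on a face of the cone that is spanned by one or two of the $a_{i\alpha}$ and contains no other. So both points have a unique expression as a nonnegative combination of the $a_{i\alpha}$. For $a(r,s)$ the coefficients are $0$ or $1$, so it is a vertex of the projection of $H$ on $F$. \qed

\subsection{An upper bound that can only shrink around a solution}\label{sec:switch}

\begin{lemma}\label{lem:switch}
From a frame, one can compute in polynomial time a zonotope $K$ and a list of affine maps on $\{0,1\}^d$, whose values form a set $V$ of vertices of $K$ including two opposite ones, with the following properties. If some zonotope fits, then there is a zonotope $K'$ with $V\subseteq K'\subsetneq K$. If such a $K'$ has $M$ generators, then a zonotope with at most $M$ generators fits.
\end{lemma}
\pf Call a selector \emph{special} if it begins with $11111$. Any other selector is \emph{ordinary}, with sign $+$ if $r_1+r_2+r_3$ is even, and $-$ otherwise. Flipping one of the first three bits changes this parity, flipping the fourth or fifth keeps it, and at most one of these five flips gives a special selector. So every selector has ordinary neighbours of both signs. Also, the selectors of sign $+$ affinely span $\R^k$.

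We give each selector a family $(w_r,v_r)$, and table entries in $E$ such that $T(r,s)=v_r(s)-w_r(s)$:
\begin{itemize}
\item An ordinary selector of sign $\pm$ gets the constant family $(w^\pm,v^\pm)$, with $T_i(r,\cdot)=(v^\pm-w^\pm)/d$ for all $i$.
\item For each $i\ge2$, one special selector $r^i$ gets the data of sign $+$, except that $e_0$ is added to $T_1(r^i,\cdot)$ and subtracted from $T_i(r^i,\cdot)$.
\item The other special selectors run through all the families of the frame, with repetitions if needed.
\end{itemize}
We take the least $k$ for which this is possible. Let $K=H+W$ and $z(r,s)=(a(r,s),v_r(s))$. By Lemma~\ref{lem:tables}, the fibre of $K$ over $a(r,s)$ is $W+v_r(s)-w_r(s)$, and $z(r,s)$ is a vertex of $K$. Let $V$ consist of these vertices and of the opposite of one of them.

Suppose that $D$ fits. Then $A\times D$ lies in $K$ and contains all the $z(r,s)$. Its reflection in the centre of $K$ is a translate of it, so the convex hull $K'$ of the two is a zonotope, and $V\subseteq K'\subseteq K$. The coordinate $x_{10}$ is at least $1$ on $K'$ and takes the value $0$ on $K$. So $K'\ne K$.

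Conversely, let $V\subseteq K'\subsetneq K$. Each $z(r,s)$ is a vertex of $K'$. A generator $g$ of $K'$ has a coefficient $\chi(r,s)\in\{0,1\}$ at this vertex, and
\begin{equation}\label{eq:flip}
z(r,s)+(1-2\chi(r,s))\,g\in K.
\end{equation}
Reversing $g$ replaces $\chi$ by $1-\chi$.

\smallskip
\emph{Step 1: the generators outside $E$.} Suppose that block $i$ of $g$ is $x=(x_0,\dots,x_{k+1})\ne0$, and orient $g$ so that $x_0\ge0$. Let $\alpha=(r,s_i)$ and $1\le j\le k+1$. Consider the form $x_{ij}$ if $\alpha_j=0$, and $x_{i0}-x_{ij}$ if $\alpha_j=1$. It is nonnegative on $K$ and vanishes at $z(r,s)$. By (\ref{eq:flip}), $\chi(r,s)=0$ if this form is positive on $g$, and $\chi(r,s)=1$ if it is negative.

If some $x_j$ is outside $[0,x_0]$, then $x_j$ and $x_0-x_j$ are nonzero with opposite signs. So $\chi$ is $\alpha_j$ or $1-\alpha_j$, and is affine. Otherwise $x_0>0$, and $\chi(r,s)=1$ requires $x=x_0(1,\alpha)$. So either $\chi=0$, or $x=\kappa(1,\beta)$ for some $\kappa>0$ and $\beta\in\{0,1\}^{k+1}$. In the latter case $\chi$ is exactly the indicator of $(r,s_i)=\beta$, since no point of $K$ has $(1+\kappa)(1,\beta)$ as a block.

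This indicator is not affine, and it depends on $s_i$ but on no other bit of $s$. By the same analysis, $g$ then has no other nonzero block. Hence a generator outside $E$ either has an affine $\chi$, or can be oriented as $g=(\kappa a_{i\beta},y)$ with $\chi$ the indicator above. We then say that it has \emph{type} $(i,\beta)$.

\smallskip
\emph{Step 2: a generator of type $(i,\beta)$ is $\kappa h_{i\beta}$.} For each sign $\pm$, choose an ordinary $r$ of this sign and an $s$ such that $(r,s_i)$ differs from $\beta$ in exactly one bit. Then $\chi(r,s)=0$. By (\ref{eq:flip}) and Lemma~\ref{lem:tables},
\[y-\kappa T_i(\beta)\in W-w^\pm.\]
As $w^+$ and $w^-$ are opposite vertices, $(W-w^+)\cap(W-w^-)=\{0\}$. So $y=\kappa T_i(\beta)$.

\smallskip
\emph{Step 3: one parameter per block.} Let $(1-t_{i\beta})h_{i\beta}$ be the sum of the generators of type $(i,\beta)$, so that $t_{i\beta}\le1$. Let $W'$ be the sum of the segments $[0,g]$ over the generators that lie in $E$. We have
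\begin{equation}\label{eq:decomp}
z(r,s)=\ell(r,s)+\sum_i(1-t_{i,(r,s_i)})\,h_{i,(r,s_i)}+w'(r,s).
\end{equation}
Here $w'(r,s)\in W'$, and $\ell(r,s)\in K'$ collects the base point and the remaining generators. By Step 1, $\ell$ is affine.

Block $i$ of $\ell$ is $t_{i\alpha}(1,\alpha)$, where $\alpha=(r,s_i)$. So $t_{i\alpha}\ge0$, and both $t_{i\alpha}$ and all the products $t_{i\alpha}\alpha_j$ are affine in $\alpha$. If $t_{i\alpha}$ had a nonzero coefficient on $\alpha_{j'}$, the product for $j\ne j'$ would contain the monomial $\alpha_j\alpha_{j'}$. Hence $t_{i\alpha}=t_i$ is independent of $\alpha$.

\smallskip
\emph{Step 4: one parameter in all.} Write $w=w_r(s)$. The set $z(r,s)+W'-w'(r,s)$ lies in $K'$, hence in $K$. So
\begin{equation}\label{eq:fibre}
W'-w'(r,s)\subseteq W-w.
\end{equation}
Every form exposing $w$ thus exposes $w'(r,s)$ in $W'$. In particular $w'(r,s)=\phi(w)$ depends only on $w$. The component of (\ref{eq:decomp}) in $E$ becomes
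\[\phi(w)=w+\sum_it_iT_i(r,s_i)-\ell_E(r,s).\]
On the selectors of sign $+$, all the terms other than $\ell_E$ are constant. These selectors affinely span $\R^k$, so $\ell_E$ is constant everywhere. The selector $r^i$ now gives $(t_1-t_i)e_0=0$, so all the $t_i$ equal some $t\in[0,1]$. After translating $W'$ and $\phi$ by $\ell_E$, we obtain
\begin{equation}\label{eq:phi}
\phi(w)=(1-t)w+tv\qquad\text{for every pair }(w,v).
\end{equation}

\smallskip
\emph{Step 5: extracting a zonotope that fits.} Take pairs $(w,v)$ and $(w+g,v)$ as in (ii), and a form $u$ exposing $[w,w+g]$. By (\ref{eq:fibre}), the face $(W')^u$ lies in $\phi(w)+[0,g]$. By (\ref{eq:phi}), it contains $\phi(w)$ and $\phi(w)+(1-t)g$. Lemma~\ref{lem:summand} gives $W'=(1-t)W+D'$, where $D'$ has at most $M$ generators; for $t=1$ this is trivial.

If $t=0$, then $K'$ contains a translate of $H+W=K$, which contradicts $K'\subsetneq K$. So $t>0$. For any pair $(w,v)$, applying a form that exposes $w$ and using (\ref{eq:phi}) gives $tv\in D'$. Cancelling $(1-t)(W-w)$ in (\ref{eq:fibre}) gives $D'-tv\subseteq t(W-w)$. Thus $D'/t$ fits. \qed

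\subsection{Back to two operands}\label{sec:two}

A second use of tables replaces $V$ by two zonotopes.

\begin{lemma}\label{lem:two}
From $K$ and $V$ as in Lemma~\ref{lem:switch}, one can compute in polynomial time zonotopes $H$ and $B_1,B_2\subseteq H+K$, such that $B_1$ contains a vertex of $H+K$, and $B_2$ contains two opposite ones. The zonotopes between $B_1\cup B_2$ and $H+K$ are exactly the $H+K'$, for zonotopes $K'$ with $V\subseteq K'\subseteq K$. Moreover, $K'$ needs no more generators than $H+K'$.
\end{lemma}
\pf Index the maps that describe $V$ as $z_r(s)$, with new selectors $r$. Take new tables with $T(r,s)=-z_r(s)$, over a new space $F$, and let $H$ and $A$ be the associated zonotopes. With $z^+,z^-\in V$ opposite, put
\[B_1=A\times\{0\},\qquad B_2=H+[z^+,z^-].\]
For a zonotope $K'\subseteq K$, the fibre of $H+K'$ over $a(r,s)$ is $K'-z_r(s)$. So $B_1\subseteq H+K'$ if and only if $V\subseteq K'$, and in that case $B_2\subseteq H+K'$ too. The points $(a(r,s),0)$ of $B_1$ are vertices of $H+K$, by Lemma~\ref{lem:tables}. The point $z^+$ is a vertex of the face of $H+K$ over $0$. Both it and its opposite $z^-+\sum h_{i\alpha}$ lie in $B_2$.

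Now let $G$ be a zonotope between $B_1\cup B_2$ and $H+K$. The points of $H+K$ over the extreme ray through $a_{i\alpha}$ form a face, the prism $[0,h_{i\alpha}]+K$. So $z^++[0,h_{i\alpha}]$ is an edge of $H+K$. It lies in $B_2$, so it is an edge of $G$. By Lemma~\ref{lem:summand}, $G=H+K'$, where $K'$ has no more generators than $G$. Cancellation gives $K'\subseteq K$, and then $V\subseteq K'$ as above. \qed

\begin{theorem}\label{thm:mub}
Deciding whether $Z$ is a mub of $X$ and $Y$, for rational perturbed affine sets over any number of variables, is \EXP-complete under polynomial-time many-one reductions. Hardness holds even if $X$ and $Y$ are unperturbed, $X,Y\le Z\le X\nabla Y$, and $Z$ has optimal ranges.

For each even $d\ge4$, there is such a triple, of bit size polynomial in $d$, for which $Z$ is not a mub and every upper bound strictly below $Z$ has at least $2^d$ perturbation symbols.
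\end{theorem}
\pf Membership is Lemma~\ref{lem:member}. Given a system, apply Lemmas~\ref{lem:frame}, \ref{lem:switch} and~\ref{lem:two}. Linear programming gives a rational form that exposes $z^+$ in $H+K$, and small perturbations of it give a basis of such forms. We take this basis as the program variables. Each variable then attains both of its extreme values on $H+K$ at points of $B_2$.

Let $X$ and $Y$ be unperturbed, with no common symbol and with concretisations $B_1$ and $B_2$. Let $Z=(H+K)^\sharp$. It has optimal ranges, and $X,Y\le Z\le X\nabla Y$ by Lemma~\ref{lem:order}(a). By Lemmas~\ref{lem:order} and~\ref{lem:two}, the upper bounds strictly below $Z$ are the $(H+K')^\sharp$ with $V\subseteq K'\subsetneq K$.

By Lemmas~\ref{lem:frame} and~\ref{lem:switch}, there is such an upper bound if the system has a strong solution. Any such upper bound with $M$ perturbation symbols yields a weak solution supported on at most $M$ points. With the system of Lemma~\ref{lem:demands}, $Z$ is therefore a mub exactly when the word is in $L$. With the system of Example~\ref{ex:uniform}, $Z$ is not a mub and $M\ge2^d$. \qed

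\medskip
In particular, unless $\textsf{NP}=\EXP$, neither minimality nor its failure has certificates of polynomial size that can be checked in polynomial time.

\section{Joins that prove assertions}\label{sec:assert}

An analyser may only need an upper bound good enough for the assertions that follow a conditional. If these are bounds on variables and hold on both branches, then $\nabla$ proves them. Allowing differences of two variables changes the problem completely.

\begin{theorem}\label{thm:assert}
Given rational $X$ and $Y$ over any number of variables, and a list of non-strict rational linear inequalities, it is \EXP-complete to decide whether they all hold on $\gamma(Z)$ for some upper bound $Z$ of $X$ and $Y$. Hardness holds even if $X$ and $Y$ are unperturbed, and every inequality has the form $\pm x_i\le c$ or $x_i-x_j\le c$ and holds on $\gamma(X)\cup\gamma(Y)$.

For each even $d\ge4$, there is such an instance, of bit size polynomial in $d$, for which a suitable $Z$ exists and every suitable $Z$ has at least $2^d$ noise symbols.
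\end{theorem}
\pf Membership is Lemma~\ref{lem:member}. Given a system, index its demands by selectors, and let $v_r(s)=c_r(1,\tau_r(s))$. These points lie in the cone $\mathcal C\subseteq E$ spanned by the vectors $(1,b)$, $b\in\{\pm1\}^d$, which has $e_0$ in its interior. Take tables for $-v_r(s)$, and add a large multiple of $e_0$ to all their entries. Then $T_i(\alpha)\in\mathcal C$, and $T(r,s)=o-v_r(s)$ for a fixed vector $o$.

The program variables are the $x_{ij}$ and the forms $\tilde y_j=\lambda(y_0+y_j)/2$, for $0\le j\le d$. Here $\lambda>0$ is small enough that $\tilde y_j(T_i(\alpha))\le1$ always. The cone $\mathcal C$ is given by $0\le\tilde y_j\le\tilde y_0$. Let $X$ and $Y$ be unperturbed, with $\gamma(X)=A\times\{o\}$ and $\gamma(Y)=H$. The assertions are, for all $i$ and $j$,
\begin{gather}
0\le x_{ij}\le x_{i0},\qquad 0\le\tilde y_j\le\tilde y_0,\label{eq:a1}\\
x_{i0}\le2^{k+1},\qquad \tilde y_0\le\lambda+\sum_{i',\alpha}\tilde y_0(T_{i'}(\alpha)),\label{eq:a2}\\
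x_{i0}-\tilde y_j\le\sum_\alpha\big(1-\tilde y_j(T_i(\alpha))\big).\label{eq:a3}
\end{gather}
They hold on $H+(\mathcal C\cap\{y_0\le1\})$. This convex set contains both operands, since $(a(r,s),o)\in H+v_r(s)$. If $\mu$ is a strong solution, then $D_\mu$ lies in $\mathcal C\cap\{y_0\le1\}$, and contains $0$ and all the $v_r(s)$. So $(H+D_\mu)^\sharp$ is a suitable upper bound.

Conversely, let $Z$ be suitable and $G=\gamma(Z)$. Then $G$ contains $0$ and lies in the pointed cone (\ref{eq:a1}). So $G=\sum_l[0,g_l]$, with all the $g_l$ in this cone. Let $\mathcal G_{i\alpha}$ be the set of generators whose component in $F$ is a positive multiple of $a_{i\alpha}$. As $a_{i\alpha}$ spans an extreme ray, an expression of $h_{i\alpha}\in G$ uses only generators from $\mathcal G_{i\alpha}$ and from $E$. So these multiples add up to at least $1$. Applying (\ref{eq:a2}) to $\sum_lg_l$ shows that they add up to exactly $1$, and that every generator outside the sets $\mathcal G_{i\alpha}$ lies in $E$.

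The generators in $\mathcal G_{i\alpha}$ thus all have coefficient $1$ in the expression of $h_{i\alpha}$. Their sum is $(a_{i\alpha},T'_i(\alpha))$, with $T_i(\alpha)-T'_i(\alpha)\in\mathcal C$. At the point $\sum_\alpha(a_{i\alpha},T'_i(\alpha))$ of $G$, assertion (\ref{eq:a3}) reads
\[\sum_\alpha\tilde y_j\big(T_i(\alpha)-T'_i(\alpha)\big)\le0.\]
All the terms are nonnegative, so $T'_i=T_i$.

Let $D$ be the sum of the segments $[0,g_l]$ that lie in $E$. The fibre of $G$ over $a(r,s)$ is $T(r,s)+D$ and contains $o$. So $v_r(s)\in D$. By (\ref{eq:a2}), the coordinates $y_0$ of the generators of $D$ add up to at most $1$. Decomposing these generators along the rays $(1,b)$ gives a measure $\mu$ of mass at most $1$, with $D\subseteq D_\mu$. The point $v_r(s)$ lies on the face of $\mathcal C$ spanned by the subcube $S_r(s)$. So only the $b\in S_r(s)$ contribute to it, and $\mu(S_r(s))\ge c_r$. Thus $\mu$ is a weak solution.

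Hardness now follows from Lemma~\ref{lem:demands}, as \EXP\ is closed under complement. For the system of Example~\ref{ex:uniform}, each of the $2^d$ extreme rays of $\mathcal C$ contains a nonzero point of $D$, and hence a generator of $D$. \qed

\section{Conclusion and future work}

We determined the complexity of two optimality questions for the join of perturbed affine sets. No polynomial-time join can prove all the difference-bound assertions that the domain can prove after a conditional. No polynomial-time procedure can tighten every non-minimal upper bound, or even recognize when this is possible.

Our theorems concern a given upper bound, or given assertions. They do not say that finding some mub is hard: for our unperturbed operands, the midpoint formula of \cite{GP09} supplies one. We have not determined how many symbols are needed by a mub with optimal ranges, when one is free to choose it.

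The lower bounds also rely on exact comparisons. Any zonotope can be approximated within a factor $1+\epsilon$ by one whose number of generators is polynomial in $p$ and $1/\epsilon$ \cite{Tal90,RR26}. So the exponential sizes disappear if the perturbation zonotope may be inflated by an inverse polynomial amount. The complexity of both questions under such a tolerance is a natural next step.

\end{document}
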